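\documentclass[reqno,12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PART}[1]{\section*{\Large #1}\addcontentsline{toc}{part}{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\HK}{\mathsf{HK}}
\newcommand{\LET}{\mathsf{LET}}
\newcommand{\ET}{\mathsf{ET}}
\newcommand{\sfD}{\mathsf D}
\newcommand{\sfL}{\mathsf L}
\newcommand{\sfP}{\mathsf P}
\newcommand{\sfc}{\mathsf c}
\newcommand{\sfd}{\mathsf d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\EE}{\mathscr E}
\newcommand{\FF}{\mathscr F}
\newcommand{\JJ}{\mathscr J}
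\newcommand{\frC}{\mathfrak C}
\newcommand{\frG}{\mathfrak G}
\newcommand{\frH}{\mathfrak H}
\newcommand{\frh}{\mathfrak h}
\newcommand{\fro}{\mathfrak o}
\newcommand{\frp}{\mathfrak p}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Entropy-Transport problems and the\\ Hellinger-Kantorovich distance:\\
a direct proof of their equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liero, Mielke and Savar\'e which
identifies the squared \emph{Hellinger-Kantorovich distance} with the value of
the \emph{Logarithmic Entropy-Transport problem} and relates the optimal plans
of the two problems.

The argument consists of two applications of the inequality $\log t\le t-1$.
It works for Radon measures on arbitrary Hausdorff spaces and uses no duality,
optimal potentials or disintegration. As a result, a separability and
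metrizability assumption disappears from the statement.

The duality theorem for general Entropy-Transport problems, on which the
original proof rests, receives a separate short proof by finite-dimensional
Lagrange multipliers.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

This paper has two purposes. Part I gives an elementary proof of the main
theorem of Liero, Mielke and Savar\'e \cite[Thm.~7.20]{LMS}: the identity
$\HK^2=\LET$, together with the correspondence between optimal plans. Part II,
which is not needed for that proof, gives a short proof of their general
duality theorem \cite[Thm.~4.11]{LMS}. Both results are obtained in their
original generality.

\paragraph{From Entropy-Transport problems to the cone.}
Let $\mu_1,\mu_2$ be finite measures on a space $X$ with a distance $\sfd$, and
put $\kappa:=\cos(\sfd\wedge\pi/2)$. The Logarithmic Entropy-Transport problem
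looks for a plan $\gamma$ on $X\times X$, with marginals $\sigma_i\mu_i$, which
attains
\[
 \LET(\mu_1,\mu_2)=\min_\gamma\Big(\sum_i\int(\sigma_i\log\sigma_i-\sigma_i+1)\dd\mu_i
 -\int\log\kappa^2\dd\gamma\Big).
\]
The Hellinger-Kantorovich problem is posed on the cone over $X$, whose points
$[x,r]$ carry a radius $r\ge0$. Its value is
\[
 \HK^2(\mu_1,\mu_2)=\min\Big\{\int\big(r_1^2+r_2^2-2r_1r_2\cos(\sfd\wedge\pi)\big)\dd\alpha:\
 (x_i)_\sharp(r_i^2\alpha)=\mu_i\Big\}.
\]
Lifting $\gamma$ to the radii $r_i=\sigma_i(x_i)^{-1/2}$ gives $\HK^2\le\LET$.
In \cite{LMS} the opposite inequality comes from the duality theorem, proved by
a minimax argument and four approximation steps, and from the homogeneous
formulations deduced from it (Theorems 4.11, 5.8 and 6.7 there). The
description of optimal plans also uses generalized optimal potentials (Theorems
4.15 and 6.3) and a disintegration, for which $X$ is assumed separable and
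metrizable.

\paragraph{From the cone back to Entropy-Transport problems.}
We replace this chain by one computation. To any admissible plan $\alpha$ on
the cone, optimal or not, associate
\[
 \gamma:=(x_1,x_2)_\sharp(\theta\alpha),\qquad\theta:=r_1r_2\,\kappa(x_1,x_2),
\]
and let $\sigma_i\mu_i$ be its marginals. The energy of $\gamma$ is governed by
the logarithm of
\begin{equation}\label{eq:factor}
 \frac{\sigma_1\sigma_2}{\kappa^2}
 =\frac{r_1^2\sigma_1}{\theta}\cdot\frac{r_2^2\sigma_2}{\theta}.
\end{equation}
By the constraints on $\alpha$, each factor has mean at most $1$ with respect
to $\theta\alpha$, so its logarithm has nonpositive mean. This is the missing
inequality. In the equality case both factors equal $1$, which describes the
optimal plans.

We prove the following statements.
\begin{enumerate}[(i)]
\item $\HK^2=\LET$, and optimal plans correspond to each other by lifting and
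projection, with no separability or metrizability assumption (Theorem
\ref{thm:main}).
\item Every coercive Entropy-Transport problem on Hausdorff spaces, with
arbitrary entropies and lower semicontinuous cost, has the same value as its
dual. The same argument produces a minimizer (Theorem \ref{thm:duality}).
\item $\sqrt{\LET}=\HK$ is a distance (Corollary \ref{cor:distance}).
\end{enumerate}
The topological and dynamic theory of $\HK$ in \cite{LMS} is not revisited.

\paragraph{Part I} lists the classical facts we use in Section \ref{sec:prel}
and sets up the problems in Section \ref{sec:problems}. Section \ref{sec:main}
proves the two inequalities and the main theorem.

\paragraph{Part II} collects two auxiliary facts in Section \ref{sec:entropy}.
In Section \ref{sec:dual} we restrict the dual problem to finitely many open
sets. Coercivity then gives Slater's condition, the Lagrange multipliers form a
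transport plan, and a single passage to the limit ends the proof.

\paragraph{Note on related work.}
The problems, the lift, the dilation and the splitting of plans are all taken
from \cite{LMS}. The closest antecedent of our argument is the proof of part
(iv) of \cite[Thm.~7.20]{LMS}. There, once $\HK^2=\LET$ is known, an optimal
plan is reweighted by $\theta$, disintegrated and estimated by Jensen's
inequality. Our point is that this comparison can be made first, for every
plan, and that \eqref{eq:factor} makes the disintegration unnecessary. The
principle behind it is the classical data-processing inequality for relative
entropy, with its equality case \cite{KL,Csiszar}.

The values of these problems have been compared in several other works.
Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV} use semi-couplings and
convex duality on compact Euclidean sets. Savar\'e and Sodini \cite{SS} obtain
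the cone formulation and its dual by convex relaxation in completely regular
spaces. Peyr\'e \cite[Prop.~11.8]{Peyre} identifies the entropic and the
homogeneous values through semi-couplings. We have not compared that proof with
ours in detail, and we claim no priority for the idea of comparing the values
without duality. The only earlier proof we know of the full theorem, with
optimal plans and on Hausdorff spaces, is the one in \cite{LMS}.

Part II follows a scheme known for classical transport: discretize, take
multipliers and pass to the limit, as M\'erigot and Thibert \cite{MT} do on
compact spaces. Approximation by costs built on open rectangles is used in
\cite{Kellerer} and \cite[Sec.~4.3]{LMS}.

\bigskip
\centerline{\large\bfseries Main notation}
\smallskip
\begin{center}
\begin{tabular}{ll}
$\cM(X)$ & finite nonnegative Radon measures on $X$\\
$T_\sharp\mu$, $\mu|_B$, $\gamma_i$ & image measure, restriction, $i$-th marginal of a plan\\
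$\frC$, $\fro$ & the cone over $X$ and its vertex\\
$\frh_i$, $\frH_=$, $\frH_\le$ & homogeneous marginals and admissible plans\\
$\EE$, $\JJ_\pi$, $\JJ_{\pi/2}$ & Entropy-Transport functional and cone functionals\\
$\sfL$, $\sfP$ & lift and projection, see \eqref{eq:L} and \eqref{eq:P}\\
$F^\circ$, $I$ & concave conjugate of an entropy and its domain
\end{tabular}
\end{center}

\PART{Part I. The equivalence theorem}

\section{Preliminaries}\label{sec:prel}

All spaces are nonempty and Hausdorff. The \emph{narrow topology} on $\cM(X)$
is the coarsest one making $\mu\mapsto\int f\dd\mu$ lower semicontinuous
(l.s.c.) for every bounded l.s.c.\ function $f$. A family in $\cM(X)$ is
\emph{equally tight} if for every $\eps>0$ there is a compact set outside which
all its members have mass at most $\eps$. We use four classical facts; see
\cite{Schwartz} for the first three and \cite[Sec.~4.7]{Bogachev} for the last.

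\begin{enumerate}[\rm R.1]
\item If $\mu$ is Radon, so is $f\mu$ for $0\le f\in L^1(\mu)$. So is
$T_\sharp\mu$, if the Borel map $T$ is continuous on compact sets of almost
full measure; real Borel functions have this property (Lusin). Two Radon
measures have a Radon product.
\item If a net of nonnegative l.s.c.\ functions $f_\lambda$ increases to $f$,
then $\int f_\lambda\dd\mu\uparrow\int f\dd\mu$ for every $\mu\in\cM(X)$.
\item The narrow topology is Hausdorff, and equally tight families of bounded
mass are relatively compact (Prokhorov).
\item Bounded, uniformly integrable, closed convex subsets of $L^1(\mu)$ are
weakly compact (Dunford--Pettis).
\end{enumerate}

Every map used below to push a measure forward is built, on finitely many Borel
pieces, from continuous maps and real Borel functions, so R.1 applies to it.
Marginals depend continuously on a plan, and $\gamma\mapsto\int\sfc\dd\gamma$
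is l.s.c.\ for every l.s.c.\ $\sfc\ge0$. A family of plans is equally tight as
soon as both families of marginals are.

\section{The two variational problems}\label{sec:problems}

In Part I, $X$ carries an extended distance $\sfd:X\times X\to[0,\infty]$ which
is l.s.c.\ for the product topology. We fix $\mu_1,\mu_2\in\cM(X)$ and set
\[
 m:=\mu_1(X)+\mu_2(X),\qquad\kappa:=\cos(\sfd\wedge\pi/2),\qquad
 \sfc:=-\log\kappa^2\in[0,\infty].
\]

\subsection{The Logarithmic Entropy-Transport problem}

Let $U(s):=s\log s-s+1\ge0$. For $\gamma\in\cM(X\times X)$ with marginals
$\gamma_i=\sigma_i\mu_i$ put
\[
 \EE(\gamma):=\sum_i\int U(\sigma_i)\dd\mu_i+\int\sfc\dd\gamma,
\]
and put $\EE(\gamma):=\infty$ if $\gamma_i\not\ll\mu_i$ for some $i$. In the
first case $\sigma_i>0$ holds $\gamma_i$-a.e., and the negative part of
$\log\sigma_i$ is $\gamma_i$-integrable because $s\log s\ge-1$. Hence
\begin{equation}\label{eq:E}
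 \EE(\gamma)=m+\int\Big(\log\frac{\sigma_1(x_1)\sigma_2(x_2)}{\kappa^2(x_1,x_2)}-2\Big)\dd\gamma,
\end{equation}
and the negative part of the integrand is integrable.

\begin{problem}[The LET problem]\label{pr:LET}
Minimize $\EE$ on $\cM(X\times X)$. The value is denoted by
$\LET=\LET(\mu_1,\mu_2)$.
\end{problem}

\begin{lemma}[Existence]\label{le:exist}
Problem \ref{pr:LET} has a solution, and $\LET\le\EE(0)=m$.
\end{lemma}
\begin{proof}
The sets $\{\sigma\ge0:\int U(\sigma)\dd\mu_i\le C\}\subset L^1(\mu_i)$ are
convex, and closed by Fatou's lemma. They are bounded and uniformly integrable
since $U$ is superlinear, hence weakly compact by R.4. Their images under
$\sigma\mapsto\sigma\mu_i$ are therefore narrowly compact, in particular
closed. These images are also equally tight, by uniform integrability and the
tightness of $\mu_i$. Thus $\EE$ is l.s.c., and the nonempty set
$\{\EE\le m\}$ is compact by R.3.
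\end{proof}

\subsection{The cone and the Hellinger-Kantorovich problem}

The cone $\frC$ is obtained from $Y:=X\times[0,\infty)$ by collapsing
$X\times\{0\}$ to a point $\fro$; we write $y=[x,r]$ for its elements. The open
subset $\frC_\fro:=\frC\setminus\{\fro\}$ is identified with
$X\times(0,\infty)$, and the sets $\{r<\eps\}$ form a neighborhood base at
$\fro$. The coordinate $x$ is given an arbitrary fixed value at $\fro$. The
cone distance is defined by
\[
 \sfd_\frC^2(y_1,y_2):=r_1^2+r_2^2-2r_1r_2\cos\big(\sfd(x_1,x_2)\wedge\pi\big).
\]
The \emph{homogeneous marginals} of $\alpha\in\cM(\frC\times\frC)$ are
$\frh_i\alpha:=(x_i)_\sharp(r_i^2\alpha)$. Let $\frH_=$ (resp.\ $\frH_\le$) be
the set of plans with $\frh_i\alpha=\mu_i$ (resp.\ $\frh_i\alpha\le\mu_i$) for
$i=1,2$. For $\alpha\in\frH_\le$ and $a\in\{\pi/2,\pi\}$ set
\begin{align*}
 \JJ_a(\alpha):={}&\int\big(r_1^2+r_2^2-2r_1r_2\cos(\sfd\wedge a)\big)\dd\alpha
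 +\sum_i(\mu_i-\frh_i\alpha)(X)\\
 ={}&m-2\int r_1r_2\cos(\sfd\wedge a)\dd\alpha .
\end{align*}
The same formulas define $\frh_i$ and $\JJ_a$ for plans on $Y\times Y$.

\begin{problem}[The HK problem and its variants]\label{pr:HK}\mbox{}
\begin{itemize}
\item[$(\mathrm C_=)$] Minimize $\JJ_\pi(\alpha)=\int\sfd_\frC^2\dd\alpha$ on
$\frH_=$. The value is $\HK^2(\mu_1,\mu_2)$.
\item[$(\mathrm C_\le)$] Minimize $\JJ_\pi$ on $\frH_\le$.
\item[$(\mathrm Y_=)$] Minimize $\JJ_{\pi/2}$ among
$\bar\alpha\in\cM(Y\times Y)$ with $\frh_i\bar\alpha=\mu_i$.
\item[$(\mathrm Y_\le)$] Minimize $\JJ_{\pi/2}$ among
$\bar\alpha\in\cM(Y\times Y)$ with $\frh_i\bar\alpha\le\mu_i$.
\end{itemize}
\end{problem}

Let $\frp:Y\times Y\to\frC\times\frC$ be the canonical map. Then $\frp_\sharp$
preserves $\frh_i$ and $\JJ_a$, and it is onto, since the coordinates
$(x_i,r_i)$ give a right inverse of $\frp$. So $(\mathrm Y_=)$ and
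$(\mathrm Y_\le)$ amount to minimizing $\JJ_{\pi/2}$ on $\frH_=$ and
$\frH_\le$. On $\frC\times\frC$ define
\[
 \theta:=r_1r_2\,\kappa(x_1,x_2),\qquad\frG:=\{\theta>0\},\qquad
 \frC':=\{r_1r_2>0,\ \sfd(x_1,x_2)>\pi/2\}.
\]
The function $r_1r_2\cos(\sfd\wedge\pi)$ has positive part $\theta$ and is
negative exactly on $\frC'$. Hence
\begin{equation}\label{eq:trunc}
 m-2\int\theta\dd\alpha=\JJ_{\pi/2}(\alpha)\le\JJ_\pi(\alpha),
 \quad\text{with equality if and only if }\alpha(\frC')=0.
\end{equation}
Mass paired with the vertex does not contribute to
$\int r_1r_2\cos(\sfd\wedge a)\dd\alpha$. Thus, for $\alpha\in\frH_\le$, the
\emph{completed} plan and the \emph{split} plan
\begin{align*}
 \alpha^+&:=\alpha+([\cdot,1],\fro)_\sharp(\mu_1-\frh_1\alpha)
 +(\fro,[\cdot,1])_\sharp(\mu_2-\frh_2\alpha),\\
 \hat\alpha&:=\alpha-\alpha|_{\frC'}+(y_1,\fro)_\sharp(\alpha|_{\frC'})
 +(\fro,y_2)_\sharp(\alpha|_{\frC'})
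\end{align*}
satisfy
\begin{equation}\label{eq:vertex}
 \alpha^+\in\frH_=,\quad\JJ_a(\alpha^+)=\JJ_a(\alpha);\qquad
 \frh_i\hat\alpha=\frh_i\alpha,\quad\JJ_\pi(\hat\alpha)=\JJ_{\pi/2}(\alpha).
\end{equation}

\section{Lifting, projection and equivalence}\label{sec:main}

\subsection{Two applications of the logarithmic inequality}

Let $\EE(\gamma)<\infty$, and let $\mu_i=\varrho_i\gamma_i+\mu_i^\perp$ be the
Lebesgue decomposition, with Borel densities $\varrho_i:X\to[0,\infty)$. Since
$\gamma_i=\sigma_i\mu_i$, we have $\varrho_i=1/\sigma_i$ $\gamma_i$-a.e. The
\emph{lift} of $\gamma$ is
\begin{equation}\label{eq:L}
 \sfL\gamma:=\big([x_1,\varrho_1^{1/2}(x_1)],[x_2,\varrho_2^{1/2}(x_2)]\big)_\sharp\gamma .
\end{equation}

\begin{lemma}[Lifting]\label{le:lift}
If $\EE(\gamma)<\infty$, then $\sfL\gamma\in\frH_\le$ and
$\JJ_\pi(\sfL\gamma)\le\EE(\gamma)$. Equality holds if and only if $\theta=1$
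$\sfL\gamma$-a.e.
\end{lemma}
\begin{proof}
Let $\beta:=\sfL\gamma$, so that $\frh_i\beta=\varrho_i\gamma_i\le\mu_i$. At
the lift of $\gamma$-a.e.\ point, $\theta$ equals
$\kappa/\sqrt{\sigma_1\sigma_2}$, which is positive because
$\int\sfc\dd\gamma<\infty$. Thus $\beta$ is concentrated on $\frG$. By
\eqref{eq:E} and \eqref{eq:trunc},
\[
 \EE(\gamma)=m-2\int(1+\log\theta)\dd\beta\ \ge\ m-2\int\theta\dd\beta=\JJ_\pi(\beta),
\]
and $1+\log\theta<\theta$ unless $\theta=1$.
\end{proof}

The \emph{projection} of $\alpha\in\frH_\le$ is
\begin{equation}\label{eq:P}
 \sfP\alpha:=(x_1,x_2)_\sharp(\theta\alpha)\in\cM(X\times X).
\end{equation}
Its mass is finite, since $2\theta\le r_1^2+r_2^2$.

\begin{lemma}[Projection]\label{le:proj}
Let $\alpha\in\frH_\le$ and $\gamma:=\sfP\alpha$. Then
$\gamma_i=\sigma_i\mu_i$ for some densities $\sigma_i$, and
$\EE(\gamma)\le\JJ_{\pi/2}(\alpha)$. If equality holds, then
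\begin{equation}\label{eq:rigid}
 r_i^2\,\sigma_i(x_i)=\theta\qquad\alpha\text{-a.e.\ in }\frG,\quad i=1,2.
\end{equation}
\end{lemma}
\begin{proof}
If $\mu_i(B)=0$, then $r_i$, and with it $\theta$, vanishes $\alpha$-a.e.\ on
$\{x_i\in B\}$. Hence $\gamma_i\ll\mu_i$. On $\frG$ define
$u_i:=r_i^2\sigma_i(x_i)/\theta$. Then $u_1u_2=\sigma_1\sigma_2/\kappa^2$, and
the constraint $\frh_i\alpha\le\mu_i$ gives
\[
 \int_\frG u_i\,\theta\dd\alpha=\int_\frG r_i^2\sigma_i(x_i)\dd\alpha
 \le\int\sigma_i\dd\mu_i=\gamma(X\times X)=\int\theta\dd\alpha .
\]
By \eqref{eq:E} and $\log u\le u-1$ we conclude that
\begin{align*}
 \EE(\gamma)&=m+\int_\frG(\log u_1+\log u_2-2)\,\theta\dd\alpha\\
 &\le m+\int_\frG(u_1+u_2-4)\,\theta\dd\alpha
 \ \le\ m-2\int\theta\dd\alpha=\JJ_{\pi/2}(\alpha).
\end{align*}
The first inequality is strict unless $u_1=u_2=1$ $\alpha$-a.e.\ in $\frG$.
\end{proof}

\subsection{The main theorem}

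\begin{theorem}[$\HK^2=\LET$]\label{thm:main}
Let $X$ be a Hausdorff space with an l.s.c.\ extended distance, and let
$\mu_1,\mu_2\in\cM(X)$. Then
\[
 \HK^2(\mu_1,\mu_2)=\LET(\mu_1,\mu_2).
\]
All four minima in Problem \ref{pr:HK} are attained and have this value. Every
solution $\alpha$ of $(\mathrm C_=)$ or $(\mathrm C_\le)$ satisfies
$\alpha(\frC')=0$. In addition:
\begin{enumerate}[(i)]
\item A plan $\alpha\in\frH_\le$ solves $(\mathrm C_\le)$ if and only if
$\alpha(\frC')=0$ and $\alpha|_{\frC_\fro\times\frC_\fro}$, regarded as a plan
on $Y\times Y$, solves $(\mathrm Y_\le)$.
\item Let $\bar\alpha\in\cM(Y\times Y)$ and $\alpha:=\frp_\sharp\bar\alpha$.
Then $\bar\alpha$ solves $(\mathrm Y_=)$ if and only if $\hat\alpha$ solves
$(\mathrm C_=)$. The plan $\alpha$ itself solves $(\mathrm C_=)$ if and only if
$\bar\alpha$ solves $(\mathrm Y_=)$ and $\alpha(\frC')=0$.
\item If $\gamma$ solves Problem \ref{pr:LET}, then $\sfL\gamma$ solves
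$(\mathrm C_\le)$ and is concentrated on $\{\theta=1\}\subset\frG$.
\item If $\alpha$ solves $(\mathrm C_=)$ or $(\mathrm C_\le)$, then
$\alpha|_\frG$ and its dilation
\[
 \beta:=\big([x_1,r_1/\sqrt\theta\,],[x_2,r_2/\sqrt\theta\,]\big)_\sharp(\theta\,\alpha|_\frG)
\]
solve $(\mathrm C_\le)$, and $\theta=1$ $\beta$-a.e. The plan
$\gamma:=(x_1,x_2)_\sharp\beta=\sfP\alpha$ solves Problem \ref{pr:LET}, and
$\beta=\sfL\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{le:proj} and \eqref{eq:trunc} give
\begin{equation}\label{eq:chain}
 \LET\le\EE(\sfP\alpha)\le\JJ_{\pi/2}(\alpha)\le\JJ_\pi(\alpha)
 \qquad\text{for every }\alpha\in\frH_\le.
\end{equation}
If $\gamma$ solves Problem \ref{pr:LET}, Lemma \ref{le:lift} gives
$\JJ_\pi(\sfL\gamma)\le\EE(\gamma)=\LET$. So $\JJ_\pi$ and $\JJ_{\pi/2}$ both
have minimum $\LET$ on $\frH_\le$, attained at $\sfL\gamma$. By
\eqref{eq:vertex} they have the same minimum on $\frH_=$, attained at
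$(\sfL\gamma)^+$. This proves the assertions about the values, and the equality
case of Lemma \ref{le:lift} gives (iii).

By \eqref{eq:chain} and \eqref{eq:trunc}, for $\alpha\in\frH_\le$ we have
\begin{equation}\label{eq:opt}
 \JJ_\pi(\alpha)=\LET\quad\Longleftrightarrow\quad
 \JJ_{\pi/2}(\alpha)=\LET\ \text{ and }\ \alpha(\frC')=0.
\end{equation}
In particular solutions do not charge $\frC'$. Statement (i) follows because
restriction to $\frC_\fro\times\frC_\fro\supset\frG$ does not change
$\JJ_{\pi/2}$. Statement (ii) follows from \eqref{eq:vertex} and
\eqref{eq:opt}, since $\frp_\sharp$ preserves $\frh_i$ and $\JJ_{\pi/2}$.

In (iv), the definition of $\beta$ shows that
$\frh_i\beta=\frh_i(\alpha|_\frG)\le\mu_i$, that $\theta=1$ $\beta$-a.e., and
that $\int\theta\dd\beta=\int\theta\dd\alpha$. Hence
$\JJ_\pi(\beta)=\JJ_\pi(\alpha|_\frG)=\JJ_{\pi/2}(\alpha)=\LET$. Moreover,
equality holds throughout \eqref{eq:chain}, so $\gamma=\sfP\alpha$ is optimal
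and \eqref{eq:rigid} holds. The latter says that
$r_i/\sqrt\theta=\varrho_i^{1/2}(x_i)$ almost everywhere for $\theta\alpha$.
Substituting this in the definition of $\beta$ yields $\beta=\sfL\gamma$.
\end{proof}

\begin{remark}[Comparison with the original statement]
In \cite[Thm.~7.20]{LMS} the last sentence of (iv) is stated only for separable
metrizable $X$.

In the version of \cite{LMS} that we cite, (ii) is stated for $\alpha$ itself,
without the condition $\alpha(\frC')=0$. That condition, or the passage to
$\hat\alpha$, is needed. Take $\mu_i=\delta_{x_i}$ with $\sfd(x_1,x_2)=\pi$, so
that $\LET=2$. The plan $\bar\alpha=\delta_{(x_1,1;x_2,1)}$ solves
$(\mathrm Y_=)$, but $\JJ_\pi(\frp_\sharp\bar\alpha)=4$.
\end{remark}

\PART{Part II. Duality for general Entropy-Transport problems}

\section{Entropy functionals and compactness}\label{sec:entropy}

\subsection{Entropy functions and their functionals}

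An \emph{entropy function} is a convex l.s.c.\ map $F:[0,\infty)\to[0,\infty]$
which is finite at some $s>0$. Put
\[
 F'_\infty:=\lim_{s\to\infty}\frac{F(s)}s,\qquad
 F^\circ(a):=\inf_{s\ge0}\big(F(s)+as\big),\qquad
 I:=\{a\in\R:F^\circ(a)>-\infty\}.
\]
The set $I$ is an interval with endpoints $-F'_\infty$ and $+\infty$. On it
$F^\circ$ is concave, nondecreasing and continuous, and $F^\circ(0)\ge0$. For
$g,w\ge0$ the Fenchel--Moreau theorem \cite[Thm.~12.2]{Rockafellar} gives, with
$0\cdot\infty=0$,
\begin{equation}\label{eq:FM}
 \hat F(g,w):=\sup_{a\in I}\big(wF^\circ(a)-ga\big)=
 \begin{cases}wF(g/w)&\text{if }w>0,\\ gF'_\infty&\text{if }w=0.\end{cases}
\end{equation}
Let $\eta,\mu\in\cM(X)$, with Lebesgue decomposition
$\eta=\sigma\mu+\eta^\perp$, and write $\eta=g\nu$ and $\mu=w\nu$ with
$\nu:=\eta+\mu$. The entropy functional is
\[
 \FF(\eta|\mu):=\int F(\sigma)\dd\mu+F'_\infty\,\eta^\perp(X)=\int\hat F(g,w)\dd\nu .
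\]
By \eqref{eq:FM}, for every Borel $\varphi$ with $\varphi$ and
$F^\circ(\varphi)$ bounded,
\begin{equation}\label{eq:young}
 \int F^\circ(\varphi)\dd\mu-\int\varphi\dd\eta\le\FF(\eta|\mu).
\end{equation}
We call a real function \emph{simple} if it takes finitely many values. The
next proof is a condensed form of the argument of \cite[Thm.~2.7]{LMS}.

\begin{lemma}[Lower semicontinuity]\label{le:lsc}
The functional $\FF(\cdot|\mu)$ is narrowly l.s.c.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:young} is l.s.c.\ in $\eta$ when $\varphi:X\to I$ is
simple and upper semicontinuous. It suffices to show that its supremum over
such $\varphi$ is $\FF(\eta|\mu)$.

Let $(a_n)$ be dense in $I$, with $a_1=0$, and let $\varphi_N(x)$ be the first
maximizer of $w(x)F^\circ(a)-g(x)a$ among $a_1,\dots,a_N$. The maxima are
nonnegative and increase to $\hat F(g,w)$. By monotone convergence, the left
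side of \eqref{eq:young} at $\varphi_N$ tends to $\FF(\eta|\mu)$.

Fix $N$ and $\eps>0$. Choose compact subsets $K_a$ of the finitely many level
sets $\{\varphi_N=a\}$ whose union misses $\nu$-measure at most $\eps$, and
pairwise disjoint open sets $G_a\supset K_a$. The function equal to $a$ on
$G_a$ and to $\max\varphi_N$ elsewhere is upper semicontinuous. It agrees with
$\varphi_N$ on $\bigcup_aK_a$ and takes no new values. Using it in place of
$\varphi_N$ therefore changes the left side of \eqref{eq:young} by at most
$C_N\eps$.
\end{proof}

\subsection{Compactness of nets}

We need a known variant of R.3 for nets (cf.\ \cite{Topsoe}).

\begin{lemma}[Eventual tightness]\label{le:net}
Let $(\gamma_\lambda)$ be a net in $\cM(X)$ of bounded mass. Suppose that for
every $\eps>0$ there is a compact set $K$ such that
$\gamma_\lambda(X\setminus K)\le\eps$ eventually. Then $(\gamma_\lambda)$ has a
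narrowly convergent subnet.
\end{lemma}
\begin{proof}
Choose increasing compact sets $K_n$ such that, for each $n$, the bound
$\gamma_\lambda(X\setminus K_n)\le1/n$ holds eventually. Let $\gamma'_\lambda$
be the restriction of $\gamma_\lambda$ to the first $K_n$ for which this bound
fails, or $\gamma_\lambda$ itself if it never fails. The measures
$\gamma'_\lambda$ satisfy all the bounds, so R.3 applies to them. The mass of
$\gamma_\lambda-\gamma'_\lambda$ is at most $1/n$ once the first $n$ bounds
hold, and so it tends to $0$.
\end{proof}

\section{The dual problem}\label{sec:dual}

\subsection{The coercive setting}

For $i=1,2$ let $\mu_i\in\cM(X_i)$, and let $F_i$ be an entropy function with
associated $F_i^\circ$, $I_i$, $\hat F_i$ and $\FF_i$. Let
$\sfc:X_1\times X_2\to[0,\infty]$ now be any l.s.c.\ function, not identically
$\infty$. As in \cite{LMS}, the data are \emph{coercive} if one of the
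following conditions holds:
\begin{enumerate}[(a)]
\item $(F_1)'_\infty=(F_2)'_\infty=\infty$;
\item $\sfc$ has compact sublevels and $(F_1)'_\infty+(F_2)'_\infty+\inf\sfc>0$.
\end{enumerate}
Since $\inf I_i=-(F_i)'_\infty$, in either case we can fix
\begin{equation}\label{eq:slater}
 \bar a_i\in I_i\quad\text{with}\quad\delta:=\inf\sfc-\bar a_1-\bar a_2>0.
\end{equation}

\begin{problem}[Primal and dual problems]
The primal value $\ET$ is the infimum over $\gamma\in\cM(X_1\times X_2)$ of
\[
 \EE_\sfc(\gamma):=\sum_i\FF_i(\gamma_i|\mu_i)+\int\sfc\dd\gamma .
\]
The dual value $\sfD$ is the supremum of $\sum_i\int F_i^\circ(\varphi_i)\dd\mu_i$
over all \emph{admissible pairs}, that is, simple l.s.c.\ functions
$\varphi_i:X_i\to I_i$ with $\varphi_1(x_1)+\varphi_2(x_2)\le\sfc(x_1,x_2)$
everywhere.
\end{problem}

Taking $\varphi_i=0$ shows that $\sfD\ge0$, and \eqref{eq:young} shows that
$\sfD\le\ET$.

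\subsection{Finite families of open sets}

Let $\cU=(\cU_1,\cU_2)$, where $\cU_i$ is a finite family of open subsets of
$X_i$ with $X_i\in\cU_i$. Such pairs are directed by inclusion. For $x\in X_i$
let $O(x)$ be the intersection of the members of $\cU_i$ which contain $x$, and
set
\[
 \sfc_\cU(x_1,x_2):=\inf_{O(x_1)\times O(x_2)}\sfc .
\]
This cost is l.s.c., because $x'\in O(x)$ implies $O(x')\subset O(x)$. It
increases with $\cU$, and $\sup_\cU\sfc_\cU=\sfc$ because $\sfc$ is l.s.c.

We use the Lagrange multiplier theorem under Slater's condition
\cite[Sec.~8.3, Thm.~1]{Luenberger}, in the following form. \emph{Let $f$ be a
real concave function on a convex set $\Omega\subset\R^N$, and let
$h_1,\dots,h_k$ be affine functions which are all positive at some point of
$\Omega$. If $f\le D<\infty$ on $\Omega\cap\bigcap_j\{h_j\ge0\}$, then there
are $g_j\ge0$ with $f+\sum_jg_jh_j\le D$ on $\Omega$.}

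\begin{lemma}[Multipliers as plans]\label{le:finite}
If the data are coercive and $\sfD<\infty$, then for every $\cU$ there is
$\gamma^\cU\in\cM(X_1\times X_2)$ with $\EE_{\sfc_\cU}(\gamma^\cU)\le\sfD$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ run over the atoms of the finite algebras generated by $\cU_1$
and $\cU_2$. On these atoms $O(\cdot)$ has constant values $O_A\supset A$ and
$O_B\supset B$, and $\sfc_\cU$ has a constant value $c_{AB}$ on $A\times B$.
For vectors $a=(a_A)$ and $b=(b_B)$ with entries in $I_1$ and $I_2$ put
\[
 f(a,b):=\sum_A\mu_1(A)F_1^\circ(a_A)+\sum_B\mu_2(B)F_2^\circ(b_B).
\]
Suppose that $a_A+b_B\le c_{AB}$ for all $A,B$. Then
\[
 \varphi_1(x_1):=\max\{a_A:x_1\in O_A\},\qquad
 \varphi_2(x_2):=\max\{b_B:x_2\in O_B\}
\]
form an admissible pair, with $\varphi_1\ge a_A$ on $A$ and $\varphi_2\ge b_B$
on $B$. Hence $f(a,b)\le\sfD$.

Slater's condition for the constraints with $c_{AB}<\infty$ holds by
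\eqref{eq:slater}. We obtain $g_{AB}\ge0$, with $g_{AB}:=0$ when
$c_{AB}=\infty$, such that
\[
 f(a,b)+\sum_{A,B}g_{AB}(c_{AB}-a_A-b_B)\le\sfD
 \qquad\text{for all }a_A\in I_1,\ b_B\in I_2 .
\]
Put $g_A:=\sum_Bg_{AB}$ and $g_B:=\sum_Ag_{AB}$. Taking the supremum in each
variable separately gives, by \eqref{eq:FM},
\begin{equation}\label{eq:discrete}
 \sum_A\hat F_1\big(g_A,\mu_1(A)\big)+\sum_B\hat F_2\big(g_B,\mu_2(B)\big)
 +\sum_{A,B}g_{AB}c_{AB}\le\sfD .
\end{equation}
Let $\nu_A:=\mu_1|_A/\mu_1(A)$ if $\mu_1(A)>0$, and otherwise let $\nu_A$ be a
Dirac mass at a point of $A$. Define $\nu_B$ in the same way. The plan
$\gamma^\cU:=\sum_{A,B}g_{AB}\,\nu_A\otimes\nu_B$ has marginals
$\sum_Ag_A\nu_A$ and $\sum_Bg_B\nu_B$, so $\EE_{\sfc_\cU}(\gamma^\cU)$ is
exactly the left side of \eqref{eq:discrete}.
\end{proof}

\subsection{The duality theorem}

\begin{theorem}[Duality and existence]\label{thm:duality}
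For coercive data $\ET=\sfD$. If this value is finite, $\EE_\sfc$ has a
minimizer.
\end{theorem}
\begin{proof}
Since $\sfD\le\ET$, we may assume $\sfD<\infty$, and it suffices to find
$\gamma$ with $\EE_\sfc(\gamma)\le\sfD$. We apply Lemma \ref{le:net} to the net
$(\gamma^\cU)$ of Lemma \ref{le:finite}. Its mass is bounded, since
\eqref{eq:young} with the constants \eqref{eq:slater} gives
\[
 \sum_iF_i^\circ(\bar a_i)\,\mu_i(X_i)+\delta\,\gamma^\cU(X_1\times X_2)\le\sfD .
\]
To check tightness, fix a large $t>0$. In case (a) we have $I_i=\R$. For
compact $K\subset X_i$, use \eqref{eq:young} with $\varphi=0$ on $K$ and
$\varphi=-t$ elsewhere to get
\[
 t\,\gamma_i^\cU(X_i\setminus K)\le\sfD+|F_i^\circ(-t)|\,\mu_i(X_i\setminus K).
\]
The right side is at most $\sfD+1$ for a suitable $K$, so the marginals are
equally tight. In case (b) let $K_i\subset X_i$ be the projections of the
compact set $\{\sfc\le t\}$. As soon as $X_i\setminus K_i\in\cU_i$ for $i=1,2$,
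we have $\sfc_\cU\ge t$ outside $K_1\times K_2$, so $\gamma^\cU$ has mass at
most $\sfD/t$ there.

Let $\gamma$ be the limit of a subnet, and fix $\cV$. For $\cU\supset\cV$ we
have $\EE_{\sfc_\cV}(\gamma^\cU)\le\EE_{\sfc_\cU}(\gamma^\cU)\le\sfD$. The
functional $\EE_{\sfc_\cV}$ is l.s.c.\ by Lemma \ref{le:lsc}, so
$\EE_{\sfc_\cV}(\gamma)\le\sfD$. Taking the supremum over $\cV$ and using R.2,
we obtain $\EE_\sfc(\gamma)\le\sfD$.
\end{proof}

\begin{remark}[Other classes of potentials]
By \eqref{eq:young}, the value $\sfD$ does not change if one admits all bounded
Borel $\varphi_i$ with $F_i^\circ(\varphi_i)$ bounded. On completely regular
spaces continuous potentials suffice. Indeed, a simple l.s.c.\ $\varphi_i$ is
then the supremum of the directed family of continuous $f$ with
$\min\varphi_i\le f\le\varphi_i$, and R.2 applies to
$F_i^\circ(f)-F_i^\circ(\min\varphi_i)$.
\end{remark}

\subsection{The triangle inequality}

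We return to the setting of Part I. The following proof adapts the dual proof
of the triangle inequality for Wasserstein distances (cf.\ \cite{Golse}). It
uses the classical fact that $\sfd_\frC$ is a distance
\cite[Prop.~3.6.13]{BBI}.

\begin{corollary}[Metric property]\label{cor:distance}
$\HK=\sqrt{\LET}$ is a distance on $\cM(X)$.
\end{corollary}
\begin{proof}
Symmetry and finiteness are clear. A plan has $\EE(\gamma)=0$ exactly when it
has marginals $\mu_1,\mu_2$ and is concentrated on the diagonal. By Lemma
\ref{le:exist}, $\LET(\mu_1,\mu_2)=0$ is therefore equivalent to $\mu_1=\mu_2$.

Let $\mu_1,\mu_2,\mu_3\in\cM(X)$ and $t\in(0,1)$. Let $(\varphi_1,\varphi_3)$
be admissible for the entropy $U$ and the cost $-\log\kappa^2$, and put
$\psi_i:=U^\circ(\varphi_i)=1-\mathrm e^{-\varphi_i}$. Then
$(1-\psi_1(x_1))(1-\psi_3(x_3))\ge\kappa^2(x_1,x_3)$. The inequality of
arithmetic and geometric means and the triangle inequality in $\frC$ give
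\begin{equation}\label{eq:three}
 r_1^2\psi_1(x_1)+r_3^2\psi_3(x_3)\le\sfd_\frC^2(y_1,y_3)
 \le\frac{\sfd_\frC^2(y_1,y_2)}t+\frac{\sfd_\frC^2(y_2,y_3)}{1-t}.
\end{equation}
Choose countably many nonempty compact sets $K_n$, on each of which $\psi_1$ is
constant, whose union $S$ carries $\mu_1$. Define
\[
 \chi(x):=\inf\big\{t^{-1}\sfd_\frC^2([x_1,r],[x,1])-r^2\psi_1(x_1):\ x_1\in S,\ r\ge0\big\}.
\]
This function is Borel: rational $r$ suffice, and for fixed $r$ the infimum
over $K_n$ is l.s.c.\ in $x$. It is bounded, since $\psi_3\le\chi\le1/t$ by
\eqref{eq:three} and the choice $r=0$. By its definition and \eqref{eq:three},
whenever $x_1\in S$ or $r_1=0$,
\[
 r_1^2\psi_1(x_1)+r_2^2\chi(x_2)\le\frac{\sfd_\frC^2(y_1,y_2)}t,\qquad
 r_3^2\psi_3(x_3)-r_2^2\chi(x_2)\le\frac{\sfd_\frC^2(y_2,y_3)}{1-t}.
\]
These hold first for $r_2=1$, and then for all $r_2\ge0$ by scaling and
continuity. Integrate them against solutions of $(\mathrm C_=)$ for
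$(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$ respectively, and add:
\[
 \int\psi_1\dd\mu_1+\int\psi_3\dd\mu_3
 \le\frac{\HK^2(\mu_1,\mu_2)}t+\frac{\HK^2(\mu_2,\mu_3)}{1-t}.
\]
By Theorems \ref{thm:duality} and \ref{thm:main}, the supremum of the left side
is $\HK^2(\mu_1,\mu_3)$. The infimum of the right side over $t$ is
$\big(\HK(\mu_1,\mu_2)+\HK(\mu_2,\mu_3)\big)^2$.
\end{proof}

\end{document}
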